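# A MIDPOINT PROOF OF CONVERGENCE FOR AVERAGED STRINGS OF PROJECTIONS

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the theorem of Censor, Elfving and Herman that averaging strings of Bregman projections solves a consistent convex feasibility problem in $\mathbf{R}^n$. As in their theorem, the projections and averages must stay in the zone of the Bregman function, and the closure of the zone must contain a feasible point. The proof follows one projection of one string and applies a midpoint inequality to it. It uses no product space, no earlier convergence theorem and no passage to the limit along the strings. The same argument covers relaxed orthogonal projections. It also covers variable strings, if every set is used infinitely often and the weights stay bounded away from zero. The application to optimization over linear equalities is recovered.

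## 1. INTRODUCTION

This paper concerns the *string-averaging* method of Censor, Elfving and Herman [7] for the *convex feasibility problem*: given closed convex sets $C_1,\ldots,C_m\subseteq\mathbf{R}^n$, find a point of $C=\cap_{i=1}^m C_i$. For background on projection methods see, e.g., Censor and Zenios [10].

A *string* is a finite sequence $I_t=(i^t_1,\ldots,i^t_{m(t)})$ of indices from $\{1,\ldots,m\}$. Given strings $I_1,\ldots,I_M$, a set $S\subseteq\mathbf{R}^n$, operators $R_1,\ldots,R_m:S\to S$ and an averaging operator $R:S^M\to S$, the method is as follows.

**Algorithmic Scheme**

**Initialization:** Choose any $x^{(0)}\in S$.

**Iterative Step:** Run each string from $x^{(k)}$,

$$T_tx^{(k)}=R_{i^t_{m(t)}}\cdots R_{i^t_1}x^{(k)},\qquad t=1,\ldots,M, \tag{1}$$

and average the results,

$$x^{(k+1)}=R(T_1x^{(k)},\ldots,T_Mx^{(k)}). \tag{2}$$

Convergence is established in [7] in two settings.

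**Case I.** The $R_i$ are Bregman projections with respect to a function $f$, and $R$ averages the gradients of $f$. This is the main result, [7, Theorem 2.1].

**Case II.** The $R_i$ are relaxed orthogonal projections and $R$ is a convex combination. This is [7, Theorem 2.2].

For Case I, the proof in [7] constructs a Bregman function on a product space, identifies its projections with the help of lemmas of Censor and Elfving [6], and then invokes the convergence theorem of Bregman [4]. Case II is treated separately, through results on paracontractions of Elsner, Koltracht and Neumann [11] and of Censor and Reich [8].

The idea of the present proof is this. If a cluster point $x^*$ of the iterates is infeasible, stop a string just before the first set $C_i$ that misses $x^*$. Up to that moment the Bregman distance to $x^*$ has not grown. The next step is short for large $k$, because its length is paid for by the decrease of a convergent sequence. But a midpoint inequality shows that no point can be close, in Bregman distance, both to $x^*$ and to a bounded part of $C_i$.

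Section 2 contains the convergence proofs and Section 3 the application to optimization. Section 4 compares the argument with earlier ones and credits its ingredients. The Appendix in Section 5 relates our hypotheses to the usual definition of a Bregman function.

## 2. DIRECT PROOFS OF CONVERGENCE

The standing assumptions are those of [7].

**Assumption 1.** The closure $\overline S$ of $S$ meets $C$.

**Assumption 2.** Each index $i\in\{1,\ldots,m\}$ occurs in some string.

**Assumption 3.** The weights $\omega_1,\ldots,\omega_M$ used by $R$ are positive and have sum one.

### 2.1. Case I: Bregman Projections

Let $S$ be nonempty, open and convex. For $f:\overline S\to\mathbf{R}$, differentiable on $S$, put

$$D(z,y)=f(z)-f(y)-\langle\nabla f(y),z-y\rangle,\qquad z\in\overline S,\ y\in S. \tag{3}$$

Of the conditions that define a *Bregman function with zone $S$* (see, e.g., [10, Chapter 2]), we need only the following three.

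**(B1)** $f$ is continuous and strictly convex on $\overline S$ and differentiable on $S$.

**(B2)** The set $\{y\in S\mid D(z,y)\le\alpha\}$ is bounded for all $z\in\overline S$ and $\alpha\in\mathbf{R}$.

**(B3)** If $y^{(k)}\in S$ and $y^{(k)}\to p$, then $D(p,y^{(k)})\to0$.

By convexity, $D\ge0$. In Case I, $R_i$ is the Bregman projection

$$P_iy=\arg\min\{D(z,y)\mid z\in C_i\cap\overline S\}, \tag{4}$$

which is well defined under Assumption 1 (see the Appendix). The average $x=R(x^1,\ldots,x^M)$ is determined by

$$\nabla f(x)=\sum_{t=1}^M\omega_t\nabla f(x^t). \tag{5}$$

**Assumption 4.** For all $x^1,\ldots,x^M\in S$, equation (5) has exactly one solution $x\in S$.

**Theorem 2.1** *Let $f$ be a Bregman function with zone $S$ or, more generally, let $f$ satisfy (B1)–(B3). Suppose that each $P_i$ maps $S$ into $S$ and that Assumptions 1–4 hold. Then every sequence $\{x^{(k)}\}_{k\ge0}$ generated in Case I converges to a point of $C\cap\overline S$.*

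**Proof.** We start from three inequalities. First, for $y\in S$ and $z\in C_i\cap\overline S$,

$$D(z,P_iy)+D(P_iy,y)\le D(z,y). \tag{6}$$

Indeed, the right side minus the left side is $\langle\nabla f(P_iy)-\nabla f(y),z-P_iy\rangle$. This is the derivative of $D(\cdot,y)$ at its constrained minimizer $P_iy$ in a feasible direction, so it is nonnegative. Second, for $x=R(x^1,\ldots,x^M)$ and $z\in\overline S$,

$$D(z,x)\le\sum_{t=1}^M\omega_tD(z,x^t). \tag{7}$$

By (5), the right side minus the left side does not depend on $z$, and it is nonnegative at $z=x$. Third, for $p,q\in\overline S$ and $y\in S$,

$$J(p,q):=f(p)+f(q)-2f\!\left(\tfrac{p+q}2\right)\le D(p,y)+D(q,y), \tag{8}$$

since the right side minus the left side is $2D(\frac{p+q}2,y)$. By (B1), $J$ is continuous, and $J(p,q)>0$ for $p\ne q$.

Fix $z\in C\cap\overline S$ and put $d_k=D(z,x^{(k)})$. By (6), $D(z,\cdot)$ does not increase along a string, so by (7) the sequence $\{d_k\}$ is nonincreasing and hence converges. Moreover, all points computed by the algorithm lie in the closure $K$ of $\{y\in S\mid D(z,y)\le d_0\}$, which is compact by (B2). Let $x^*\in K$ be a cluster point of $\{x^{(k)}\}$. By (B3),

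$$\liminf_{k\to\infty}D(x^*,x^{(k)})=0. \tag{9}$$

Suppose that $x^*\notin C$. By Assumption 2, some string $I_t$ visits a set that misses $x^*$. Let $C_i$ be the first such set in $I_t$. In iteration $k$, let $y^{(k)}$ be the point that this string has reached just before visiting $C_i$, and put $q^{(k)}=P_iy^{(k)}\in K\cap C_i$. The earlier sets of the string contain $x^*$, so (6) gives

$$D(x^*,y^{(k)})\le D(x^*,x^{(k)}). \tag{10}$$

Again by (6), $D(z,T_tx^{(k)})\le d_k-D(q^{(k)},y^{(k)})$, and $D(z,T_sx^{(k)})\le d_k$ for $s\neq t$. So (7) gives

$$\omega_tD(q^{(k)},y^{(k)})\le d_k-d_{k+1}. \tag{11}$$

Now apply (8) to $x^*$, $q^{(k)}$ and $y^{(k)}$. For every $k$,

$$0<\min_{q\in K\cap C_i}J(x^*,q)\le D(x^*,x^{(k)})+\frac{d_k-d_{k+1}}{\omega_t}. \tag{12}$$

This contradicts (9), because $d_k-d_{k+1}\to0$. Hence $x^*\in C\cap\overline S$.

We may therefore take $z=x^*$ above. Thus $D(x^*,x^{(k)})$ is nonincreasing, and by (9) it tends to zero. By (8) with $q=y=x^{(k)}$, also $J(x^*,x^{(k)})\to0$. So $x^*$ is the only cluster point of the bounded sequence $\{x^{(k)}\}$. ■

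### 2.2. Case II: Relaxed Orthogonal Projections

Take $S=\mathbf{R}^n$ and $f(x)=\|x\|^2$. Then $D(z,y)=\|z-y\|^2$, conditions (B1)–(B3) hold, $P_i$ is the orthogonal projection onto $C_i$, and (5) reads $x=\sum_t\omega_tx^t$. In Case II, $R_iy=y+\theta_i(P_iy-y)$.

**Theorem 2.2** *Suppose that Assumptions 1–3 hold and that $0<\theta_i<2$ for all $i$. Then every sequence generated in Case II converges to a point of $C$.*

**Proof.** Put $\kappa=\min_i\theta_i(2-\theta_i)>0$ and let $z\in C_i$. Bound the middle term of the identity

$$D(z,R_iy)=(1-\theta_i)D(z,y)+\theta_iD(z,P_iy)-\theta_i(1-\theta_i)D(P_iy,y)$$

by (6). This yields

$$D(z,R_iy)+\kappa D(P_iy,y)\le D(z,y). \tag{13}$$

Repeat the preceding proof, using (13) for the steps of the strings. The unrelaxed projection $q^{(k)}=P_iy^{(k)}$ still belongs to $K\cap C_i$, by (6). The only change is that $\kappa\omega_t$ replaces $\omega_t$ in (11) and (12). ■

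### 2.3. Variable Strings and Weights

The length of a string does not appear in (12). This gives the following extension, which is not needed for the theorems above.

**Theorem 2.3** *In Theorem 2.1 or 2.2, let the strings, their number and their weights change with $k$, subject at each iteration to Assumption 3 and, in Case I, to Assumption 4. Suppose that all weights are at least $\omega>0$ and, in place of Assumption 2, that each index occurs in infinitely many iterations. Then the iterates converge to a point of $C\cap\overline S$.*

**Proof.** Define $d_k$, $K$ and $x^*$ as before, put $d_\infty=\lim d_k$, and let $\kappa=1$ in Case I. Suppose that $x^*\notin C$. Call $C_i$ *violated* if it misses $x^*$, and let $\delta>0$ be the minimum of $J(x^*,\cdot)$ over the points of $K$ that lie in a violated set. By (9), there is an $l$ with

$$D(x^*,x^{(l)})+\frac{d_l-d_\infty}{\kappa\omega}<\delta. \tag{14}$$

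Let $k\ge l$ be the first iteration that visits a violated set. By (7) and either (6) or (13), $D(x^*,x^{(k)})\le D(x^*,x^{(l)})$. The derivation of (12), applied to iteration $k$, gives

$$\delta\le D(x^*,x^{(k)})+\frac{d_k-d_{k+1}}{\kappa\omega}.$$

Since $d_k-d_{k+1}\le d_l-d_\infty$, this contradicts (14). So $x^*\in C$, and the last paragraph of the proof of Theorem 2.1 applies unchanged. ■

## 3. APPLICATION TO MINIMIZATION UNDER LINEAR EQUALITIES

Split a system $Ax=b$ into row-blocks $A_ix=b_i$, and let $C_i=\{x\mid A_ix=b_i\}$. Write $\mathcal R(A^T)$ for the range of $A^T$. The following result is [7, Theorem 3.1].

**Theorem 3.1** *If the hypotheses of Theorem 2.1 hold for these sets and $\nabla f(x^{(0)})\in\mathcal R(A^T)$, then the limit $x^*$ minimizes $f$ over $\{x\in\overline S\mid Ax=b\}$.*

**Proof.** The point $P_iy$ lies in the open set $S$ and minimizes $D(\cdot,y)$ on $C_i\cap S$. Hence $\nabla f(P_iy)-\nabla f(y)$ is orthogonal to the kernel of $A_i$, and so belongs to $\mathcal R(A^T)$. By (5) and induction, $\nabla f(x^{(k)})\in\mathcal R(A^T)$ for all $k$. If $z\in\overline S$ and $Az=b$, then $\langle\nabla f(x^{(k)}),z-x^*\rangle=0$, and therefore

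$$f(z)-f(x^*)=D(z,x^{(k)})-D(x^*,x^{(k)})\ge-D(x^*,x^{(k)})\to0.\qquad ■$$

## 4. DISCUSSION AND REMAINING QUESTIONS

Besides the product space, we know of two routes to results of this kind. One shows that compositions and averages preserve a suitable class of operators, and then proves convergence for that class. In the Bregman setting this is done by Martín-Márquez, Reich and Sabach [12,13], who work in reflexive Banach spaces with Legendre functions subject to further regularity conditions.

The other route is direct. It shows that *every* step of every string becomes short, and then carries the cluster point along each string. For orthogonal projections the triangle inequality does the carrying; see, e.g., Bargetz, Reich and Zalas [2, Lemma 8]. For Bregman projections one passes to the limit link by link, as in the classical analysis of the cyclic method [4], using the convergence consistency condition recalled in the Appendix. This direct route is the closest to ours.

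The proof of Theorem 2.1 removes that stage. It estimates a single step, and it never shows that an intermediate point of a string converges. Inequality (8) replaces both the induction and the consistency condition, and it also gives the uniqueness of the cluster point. Theorem 2.3 shows the gain, since the link-by-link argument requires a bounded number of links.

The ingredients are known. Inequality (6) and the use of the monotone sequence $\{d_k\}$ go back to Bregman [4]. Inequality (7) is standard for averages of the form (5); see, e.g., [12]. The identity behind (8) is the two-point case of the relation between Bregman distances and Jensen gaps; see Banerjee et al. [1]. Solodov and Svaiter [15] showed that convergence consistency follows from the other conditions on $f$; see also Butnariu, Byrne and Censor [5]. Stopping at the first set that misses a cluster point is a device from the study of projections in arbitrary order; see, e.g., Bauschke and Borwein [3]. What is offered here is the combination of these ideas in the single estimate (12).

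Variable strings were suggested in [7]. For orthogonal projections they have been studied by Censor and Zaslavski [9] and in [2], among others, and we claim no priority for that case of Theorem 2.3. Unlike [2], our argument gives no rate of convergence, and it is confined to consistent problems in finite dimension.

The proof also leaves open whether (B3) can be dropped. The condition is restrictive: Pauwels [14] showed that, for a Legendre function that is continuous on its compact domain, it holds exactly when the domain is a polytope.

## 5. APPENDIX: THE OTHER CONDITIONS ON A BREGMAN FUNCTION

The usual definition [10, Chapter 2] adds three requirements to (B1)–(B3). The first, continuity of $\nabla f$ on $S$, is never used above.

The second is that the level sets of $D(\cdot,y)$ be bounded. It is relevant only to the existence of (4), and it follows from (B1). Indeed, on a sphere of small radius $r$ about $y\in S$, the function $D(\cdot,y)$ has a positive minimum $c$. By convexity, $D(q,y)\ge c\|q-y\|/r$ whenever $q\in\overline S$ and $\|q-y\|\ge r$. So $D(\cdot,y)$ attains its minimum on the nonempty closed convex set $C_i\cap\overline S$, and by strict convexity it does so at only one point.

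The third is *convergence consistency*: if $y^{(k)}\in S$ tends to $p$, if $\{q^{(k)}\}\subseteq\overline S$ is bounded, and if $D(q^{(k)},y^{(k)})\to0$, then $q^{(k)}\to p$. It is not used above either. Its redundancy [15] can be read off from (8) and (B3), which give $J(p,q^{(k)})\to0$.
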